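\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\sign}{sign}

\title{When Deep Graph Attention Separates Edges,\\ and When It Beats Graph Convolution}
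\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph attention is meant to tell intra-class edges from inter-class edges. Fountoulakis et al.\ showed that one attention layer cannot do this in the contextual stochastic block model when the features are noisy, and they asked what more layers can do. We answer this question. Suppose that the graph has $n$ nodes, polynomial average degree $\Delta$ and a constant relative gap between the two edge probabilities. Let $\kappa$ be the signal-to-noise ratio of the features, and let each node compute $b$ bits per layer. Up to factors $n^{o(1)}$, the edges can be separated after $L$ layers if and only if
\[
\kappa^2\Delta^L\ge1\qquad\text{or}\qquad \Delta^L\min\{b,\Delta^L\}\ge n .
\]
Under the second condition a multi-head attention network classifies every edge correctly, even from features that are pure noise. If both conditions fail, no message-passing network does better than guessing. We then turn to node classification under mild polynomial structural noise. One layer past the second threshold, attention tolerates polynomially weaker features than graph convolution of the same depth. More than one layer before it, no network does.
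\end{abstract}

\section{Introduction}

A graph convolution averages over all neighbors of a node. Graph attention~\cite{GAT} first scores the edges, in the hope that misleading neighbors will receive little weight. Fountoulakis, Levi, Yang, Baranwal and Jagannath~\cite{FLYBJ} tested this explanation on the contextual stochastic block model (CSBM)~\cite{DSMM}. They found that one layer separates the edges when the features are so strong that the graph is unnecessary. When the features are weak, every attention mechanism misclassifies a constant fraction of the inter-class edges. They conjectured that attention then needs as much feature signal as convolution to classify the nodes, and they proposed the study of edge separation by several layers.

There is an obvious way to use more layers: convolve until the nodes are classified, and then compare the two ends of each edge. Attention that works this way arrives after the task is solved. The real question is whether a network can recognize the inter-class edges \emph{before} it can classify the nodes, and whether it gains anything by doing so. The answer depends on the width of the network, which plays no role for one layer. Informally, our results are as follows.
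\begin{enumerate}
\item After $L$ layers, about $n/\Delta^L$ attention heads suffice to separate all edges, provided that $\Delta^L\gg\sqrt n$ (Theorem~\ref{thm:upper}). No feature signal is needed.
\item This is optimal among all message-passing networks. If the width or the depth is smaller, and the features are too weak for convolution, then every edge score has vanishing advantage over guessing (Theorem~\ref{thm:lower}). Together the two bounds give the full phase diagram in depth, width and feature signal (Theorem~\ref{thm:main}).
\item The same threshold, up to one layer on either side, decides whether attention improves node classification on a noisy graph. Below it, graph convolution has the optimal signal exponent. Above it, attention wins by a power of $n$, and it does so by dropping the inter-class edges (Theorem~\ref{thm:nodes}).
\end{enumerate}

\subsection{Limitations of our theoretical setting}

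Our results concern what networks can compute. The parameters may depend on the model but not on the sample, and we do not study training. Width is measured in bits, since one real number could encode a whole neighborhood. Our construction uses noise coordinates of the features as a source of randomness. Its first layers compute maxima, which other aggregators can also do. We do not treat bounded degrees or global attention. For node classification we determine exponents only, we assume a small structural noise exponent, and the depths next to the threshold remain undecided.

\subsection{Relevant work}

Several papers continue the analysis of~\cite{FLYBJ}. Javaloy et al.~\cite{CAT} convolve the features before scoring the edges. Ma et al.~\cite{Ma} find that their attention rule does not improve on convolution when feature noise dominates. They also give a deep network that classifies all nodes when $\kappa\gg n^{-1/3}\sqrt{\log n}$ and $\Delta$ is of order $\log^2n$. Laha, Liu and Austern~\cite{LLA} prove a benefit of attention on noisy geometric graphs. In these works the scores draw on signal in the features. Repeated convolutions are analyzed in~\cite{WBF}. Message passing at bounded degree, where neighborhoods are trees, is studied in~\cite{KMS,BFJ,Bar}. Our main interest is the range $\sqrt n\ll\Delta^L\ll n$, where neighborhoods are far from trees.

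Depth--width lower bounds from communication complexity are due to Loukas~\cite{L1,L2}; see also~\cite{Roh}. They use specially constructed graphs with a bottleneck. We know of no earlier matching depth--width bounds for the CSBM.

Our construction combines two known ideas. Abbe and Sandon~\cite{AS} test whether two nodes share a class by comparing the spheres around them. Chamberlain et al.~\cite{ELPH} estimate intersections of neighborhoods inside a graph neural network with the sketches of~\cite{Bro,Coh}. Our lower bound is a rectangle argument in the tradition of~\cite{Raz}, combined with a variant of Shearer's inequality~\cite{CGFS} that we prove below. For nodes we finish with the information bound on trees of~\cite{ES,EKPS}.

\section{Preliminaries}

The labels $y_1,\dots,y_n\in\{\pm1\}$ are independent and uniform. Given the labels, the features $\bX_v\sim N(y_v\bmu,\sigma^2\bI)$ in $\mathbb R^d$ and the undirected edges are all independent. A pair $uv$ is an edge with probability $p$ if $y_u=y_v$ and $q$ otherwise. Put
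\[
\Delta=\frac{n(p+q)}2,\qquad \theta=\frac{p-q}{p+q},\qquad \kappa=\frac{\|\bmu\|}\sigma ,
\]
so the edge probability is $p_{uv}=(\Delta/n)(1+\theta y_uy_v)\le2\Delta/n$. We write $\bA$ for the adjacency matrix and $N_v$ for $v$ together with its neighbors. \emph{Simple graph convolution} is multiplication by the matrix $\bP$ that averages over $N_v$. Throughout, $n$ is large and we make the density assumption of~\cite{FLYBJ}.

\begin{assumption}\label{ass}
$p,q=\Omega(\log^2n/n)$.
\end{assumption}

The constant $C$ may change from line to line and depends only on the constant in Assumption~\ref{ass}.

\begin{definition}[Network]
A network of depth $L$ and width $b$ starts from $H_v^0=\bX_v$ and computes
\[
h_v^t=f_t\big(H_v^{t-1},\{\!\{H_u^{t-1}:u\in N_v\}\!\}\big)\in\{0,1\}^b,\qquad H_v^t=(H_v^{t-1},h_v^t)
\]
for $t=1,\dots,L$. Here $\{\!\{\cdot\}\!\}$ is a multiset and the $f_t$ are arbitrary measurable functions. We call $H_v^t$ the history of $v$. Width $b=\infty$ means that the states are unrestricted.
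\end{definition}

This includes every convolutional or multi-head attention network, with any skip connections, whose hidden dimension times precision is at most $b$. An \emph{edge score} is a real function $\Psi(H_i^L,H_j^L)$, such as the attention mechanism of layer $L+1$. A \emph{node classifier} is a function $\hat y_v\in\{\pm1\}$ of $H_v^L$. The dimension $d$ is arbitrary, so our lower bounds allow random node features~\cite{SYK}. In our constructions we append independent Gaussian coordinates if $d$ is too small.

\begin{definition}[Separability and advantage]
A score separates the edges if $\sign\Psi(H_i^L,H_j^L)=y_iy_j$ for every edge. Its advantage $\adv(\Psi)$ is the fraction of ordered intra-class edges with $\Psi>0$ minus the fraction of ordered inter-class edges with $\Psi>0$. A classifier separates the nodes if $\hat y=y$.
\end{definition}

Two quantities will recur:
\[
\lambda(\omega)=\max\{\tfrac12,\,1-\omega\},\qquad \bar b_\ell=\min\{(b+\log n)\log^2n,\ \Delta^\ell\}.
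\]

\section{Separation of edges by multi-layer graph attention}

This is our main result. The value $\beta=\infty$ stands for $\bmu=0$, and $\omega=\infty$ for unrestricted width.

\begin{theorem}\label{thm:main}
Fix $L\ge1$, $\alpha\in(0,1)$ and $\beta,\omega\in(0,\infty]$. Suppose that $|\theta|$ is bounded away from $0$ and
\begin{equation}\label{eq:scale}
\Delta=n^{\alpha+o(1)},\qquad \kappa^2=n^{-\beta+o(1)},\qquad b=n^{\omega+o(1)}.
\end{equation}
\begin{enumerate}
\item If $L\alpha>\min\{\beta,\lambda(\omega)\}$, then some network of depth $L$ and width $b$ has a score that separates the edges with probability $1-o(1)$.
\item If $L\alpha<\min\{\beta,\lambda(\omega)\}$, then $\adv(\Psi)\to0$ in probability for every network of depth $L$ and width $b$ and every score.
\end{enumerate}
\end{theorem}

When $L\alpha<\beta$, the features within distance $L$ of a node are at total variation $o(1)$ from pure noise. Every node classifier then has expected accuracy $\frac12+o(1)$. So for $\lambda(\omega)<L\alpha<\beta$ all edges are classified correctly while nothing can be said about the nodes. For example, take $\Delta=n^{0.3}$ and $\kappa^2=n^{-0.95}$. Three layers do not suffice to classify the nodes better than chance. Two layers separate the edges if $b=n^{0.41}$, and have no advantage if $b=n^{0.39}$.

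\subsection{The ``wide regime''}

A head of the original architecture~\cite{GAT} can compute a maximum. Let $Q=n^{10}$ and suppose that each node $u$ holds a positive integer $z_u\le4Q^2$. Give $u$ the attention score $30z_u\log n$. The resulting weighted average over $N_v$ is within $4Q^2n^{-29}<\frac12$ of $\max_{u\in N_v}z_u$, so rounding recovers the maximum.

Project $\bX_v/\sigma$ on $K+1$ orthonormal directions orthogonal to $\bmu$, apply the Gaussian distribution function, multiply by $Q$ and round up. This gives independent uniform integers $x_{v,0},\dots,x_{v,K}\in[Q]$. We call $x_{v,0}$ the \emph{tag} of $v$. For each $k\in[K]$, the first layer computes the two integers
\[
3Q\max_{u\in N_v}x_{u,k}\ \pm\ x_{v,0}.
\]
Each later layer replaces each of them by its maximum over $N_v$. This uses at most $2K$ heads per layer and width $O(K\log n)$.

Let $m_{i,k}^t$ be the largest $x_{v,k}$ within distance $t$ of $i$. If $v$ attains $m_{i,k}^L$, call the nodes of $N_v$ within distance $L-1$ of $i$ the \emph{relays} of $i$ for $k$. The history $H_i^L$ gives all $m_{i,k}^t$ and the largest and smallest tag of a relay. In particular it tells whether the relay is unique. For a pair $i,j$ define
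\begin{align*}
N_I&=\#\{k: m_{i,k}^L>\max(m_{j,k}^L,m_{i,k}^{L-1})\},\qquad
N_J=\#\{k: m_{j,k}^L>\max(m_{i,k}^L,m_{j,k}^{L-1})\},\\
N_M&=\#\{k: m_{i,k}^L=m_{j,k}^L,\text{ each of $i,j$ has one relay, and these relays differ}\},\\
S&=\textstyle\sum_k\big(1-\max(m_{i,k}^L,m_{j,k}^L)/Q\big),
\end{align*}
and set
\begin{equation}\label{eq:score}
\Psi(H_i^L,H_j^L)=n\,S\,N_M-N_IN_J .
\end{equation}
The count $N_M$ measures how often the spheres of radius $L$ around $i$ and $j$ meet. The score compares this with the overlap of two random sets of the same sizes. The test on relays discards meetings inherited from shorter cycles, which would otherwise swamp the signal on some edges.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ with the following property. Let $\eps=\Delta^L/n$ and $K\le n$, and suppose that
\[
\zeta:=\eps+\frac{\sqrt{n\log n}}{\Delta^L}+\sqrt{\frac{\log n}{K\eps}}\ \le\ (c\,\theta^2)^L .
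\]
Then with probability $1-o(1)$ the score \eqref{eq:score} has sign $y_iy_j$ for all $i\ne j$.
\end{theorem}

The score does not involve $p$ or $q$, and it works for homophilous and heterophilous graphs alike.

\subsection{The ``narrow regime''}

\begin{theorem}\label{thm:lower}
If $(C\Delta)^L\,(\kappa^2+\bar b_L/n)\to0$, then $\adv(\Psi)\to0$ in probability for every network of depth $L$ and width $b$ and every score.
\end{theorem}

For fixed $L$ and $\theta$, Theorems~\ref{thm:upper} and~\ref{thm:lower} locate the critical width at $n/\Delta^L$ up to powers of $\log n$. Both theorems also allow $L$ to grow, which covers sparser graphs.

\begin{corollary}\label{cor:sparse}
Let $\Delta=n^{o(1)}$, $\bmu=0$ and $b=n^{\omega+o(1)}$ with $\omega\in(0,\infty]$, and let $|\theta|$ be bounded away from $0$. The least depth at which the edges can be separated with probability $1-o(1)$ is $(\lambda(\omega)+o(1))\log n/\log\Delta$.
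\end{corollary}

Theorem~\ref{thm:lower} does not follow from locality. Once $\Delta^L\gg\sqrt n$, the neighborhoods of $i$ and $j$ together determine $y_iy_j$. Moreover, $i$ and $j$ are adjacent, so they can search for their common nodes interactively. We show that the search fails: their histories look as if the edge $ij$ were the only link between two independent graphs.

To state this, let $V$ be a set of at most $n$ nodes with fixed labels, at least $n/3$ in each class. A \emph{copy} of $V$ carries random edges and features as in the CSBM. \emph{Roots} are further nodes with fixed labels and features. We \emph{attach} a root $r$ to a copy by joining it to each $v\in V$ independently with probability $p_{rv}$. An \emph{environment} supplies each root at each layer with additional neighbor histories. It computes them from the earlier histories of all roots and from its own independent randomness. For example, it can simulate edges between roots. The \emph{outcome} at time $\ell$ consists of the histories $H_r^\ell$ of the roots and the randomness of the environment.

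\begin{lemma}[Splitting]\label{lem:split}
Let $R_A,R_B$ be disjoint nonempty sets of at most $m$ roots each, and let $\ell\ge1$. Fix a network of width $b$ and an environment. Attach $R_A$ and $R_B$ either to the same copy of $V$ or to two independent copies. The laws of the two outcomes at time $\ell$ differ in total variation by at most
\[
\delta(m,\ell)=m^2(C\Delta)^\ell\,\bar b_\ell/n .
\]
\end{lemma}

The proof has three ideas. First, we pad the two neighborhoods to deterministic sizes, so that the location of a neighborhood says nothing about its content. Second, the padded neighborhoods are independent given their intersection. This reduces the interactive problem to showing that a short description of one neighborhood says little about the intersection. Third, the intersection is a small part of each neighborhood, but it is found adaptively, so Shearer's inequality does not apply. We prove a substitute by hiding the true exploration among decoys.

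\section{Structural noise and the implications for node classification}

When $|\theta|$ is small, a convolution multiplies the squared signal-to-noise ratio by $\theta^2\Delta$. An average over intra-class neighbors would multiply it by about $\Delta/2$. Conjecture~11 of~\cite{FLYBJ} says in essence that one attention layer cannot collect this difference in the hard regime. For several layers this remains true below the edge threshold, at every level of structural noise.

\begin{theorem}\label{thm:nodelower}
For every network of depth $L$ and width $b$ and every node classifier,
\[
\E\Big[\Big(\frac1n\sum_vy_v\hat y_v\Big)^2\Big]\le C\kappa^2\sum_{t=0}^L(\theta^2\Delta)^t+\frac{(C\Delta)^{L+1}\,\bar b_{L-1}}n .
\]
\end{theorem}

Above the threshold it is false.

\begin{theorem}\label{thm:nodes}
Fix $L\ge1$, $\alpha\in(0,1/L)$ and $\omega\in(0,\infty]$. The following holds for every sufficiently small $\tau>0$. Assume \eqref{eq:scale} with $\beta>0$, let $|\theta|=n^{-\tau+o(1)}$, and put $\beta_0=L(\alpha-2\tau)$.
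\begin{enumerate}
\item If $\beta<\beta_0$, then a linear classifier of $(\bP^L\bX)_v$ separates the nodes with probability $1-o(1)$. If $\beta>\beta_0$, then every classifier of $(\bP^L\bX)_v$ has expected accuracy $\frac12+o(1)$.
\item If $(L+1)\alpha<\lambda(\omega)$ and $\beta>\beta_0$, then the accuracy of every network of depth $L$ and width $b$ tends to $\frac12$ in probability.
\item If $\ell\alpha>\lambda(\omega)$ for an integer $\ell<L$, then a graph attention network of depth $L$ and width $b$ separates the nodes with probability $1-o(1)$ whenever $\beta<\beta_0+2\tau(L-\ell)$.
\end{enumerate}
\end{theorem}

The network in part 3 convolves the features for $\ell$ layers while other heads compute the score \eqref{eq:score}. In the remaining layers it attends to intra-class edges. Each of these layers reduces the required $\|\bmu\|$ by a factor of order $|\theta|$ relative to convolution.

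\section{Summary of implications for practitioners}

Attention can learn edge types from two sources. One is the feature signal, which becomes useful at the depth where convolution already classifies the nodes. The other is the overlap of neighborhoods, and this can be available in as little as half the depth. Using it requires randomness in the features and width about $n/\Delta^L$, so one more layer is worth a factor $\Delta$ in width. In the CSBM, no change of scoring function or aggregator can replace that width.

\section{Conclusion and future work}

We determined when multi-layer graph attention separates the edges of a CSBM. We also showed that the same threshold governs its advantage over convolution on weak features. It remains to find the exact dependence of the critical width on $\theta$ when $\theta$ is polynomially small, and to settle the depths omitted from Theorem~\ref{thm:nodes}. It would also be interesting to know whether training finds scores such as \eqref{eq:score}.

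\appendix
\section{Proofs}

By the Chernoff bound, with probability $1-O(n^{-10})$ both classes have size $n/2+O(\sqrt{n\log n})$ and every $|N_v|$ lies in $[\Delta/2,2\Delta]$. We call labels with such class sizes \emph{balanced}. We also use that a sum of independent Bernoulli variables with mean at most $x/6$ reaches $x$ with probability at most $2^{-x}$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $O_L(x)$ for a quantity bounded in absolute value by $C^Lx$ with $C$ absolute, and $y(F)=\sum_{v\in F}y_v$. The hypothesis gives $\Delta^L\le\theta^{2L}n\le\theta^{6L}\Delta^{2L}$, so $\theta^2\Delta\ge\Delta^{2/3}\gg\log n$. It also gives $\eps\ge\sqrt{\log n/n}$. Condition on balanced labels. With probability $1-O(n^{-7})$ there are no ties among the $x_{v,k}$ for any $k$, and they are ordered like the continuous variables that they round. Fix $i\neq j$. Each of the $O(L)$ estimates below fails with probability $O(n^{-5})$, which permits a union bound over pairs.

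\paragraph{The graph.}
Explore the graph in breadth-first order from $\{i,j\}$. Split the nodes at distance $t$ from this set into $I_t$ (strictly closer to $i$), $J_t$ (strictly closer to $j$) and $T_t$ (ties). Let $U$ be the set of nodes within distance $L$. Let $M$ be the set of nodes at distance $L$ with exactly one neighbor in $I_{L-1}$, exactly one in $J_{L-1}$ and none in $T_{L-1}$.

Condition on the exploration up to level $t<L$. By the degree bound we may assume that it contains at most $2(2\Delta)^t$ nodes. Each class then has $(n/2)(1+O_L(\eps))$ unexplored nodes, and they join the next level independently. For an unexplored $v$ and a subset $F$ of level $t$, put
\[
w_v(F)=\sum_{u\in F}p_{uv}=\frac\Delta n\big(|F|+\theta y_v\,y(F)\big)=O_L(\eps).
\]
Then $v$ joins $I_{t+1}$ with probability $w_v(I_t)(1+O_L(\eps))$. Summing over $v$ and applying Bernstein's inequality gives
\begin{equation}\label{eq:growth}
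\big||I_{t+1}|-\Delta|I_t|\big|+\big|y(I_{t+1})-\theta\Delta\,y(I_t)\big|
=O_L(\eps\Delta^{t+1})+O\big(\sqrt{(2\Delta)^{t+1}\log n}\big).
\end{equation}
Divided by $|\theta\Delta|^{t+1}$ and summed over $t$, the right side is $O_L(\eps|\theta|^{-L})+o(1)$. This is at most $\frac12$ if $c$ is small. Hence $|I_t|/\Delta^t$ and $y_i\,y(I_t)/(\theta\Delta)^t$ lie in $[\frac12,\frac32]$ for all $t\le L$, and the same holds for $J_t$ and $y_j$. In particular $\Delta^L\le|U|=O_L(\Delta^L)$.

At the last step, $v$ joins $M$ with probability $w_v(I_{L-1})w_v(J_{L-1})(1+O_L(\eps))$. Bernstein's inequality gives
\[
n|M|=\Delta^2|I_{L-1}||J_{L-1}|+(\theta\Delta)^2y(I_{L-1})\,y(J_{L-1})+O_L(\zeta\Delta^{2L}).
\]
By \eqref{eq:growth}, $|I_L|=\Delta|I_{L-1}|+O_L(\zeta\Delta^L)$, and likewise for $J_L$. Therefore
\begin{equation}\label{eq:signal}
y_iy_j\big(n|M|-|I_L||J_L|\big)\ge\tfrac14(\theta\Delta)^{2L}-O_L(\zeta\Delta^{2L}).
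\end{equation}

\paragraph{The heads.}
Given the graph, the node $v$ that maximizes $x_{v,k}$ over $U$ is uniform in $U$, independently for each $k$. The index $k$ is counted by $N_I$ exactly when $v\in I_L$, and by $N_J$ exactly when $v\in J_L$. If $v\notin\{i,j\}$, then $k$ is counted by $N_M$ exactly when $v\in M$. Indeed, if $v$ is within distance $L-1$ of $i$, then $v$ and its predecessor are both relays of $i$, and similarly for $j$. Otherwise the nodes that can relay $v$ to $i$ are its neighbors in $I_{L-1}\cup T_{L-1}$, and those for $j$ are its neighbors in $J_{L-1}\cup T_{L-1}$.

Thus the three counts are binomial. Up to a rounding error $1/Q$, each term of $S$ is the minimum of $|U|$ uniform variables. This minimum has mean $1/(|U|+1)$ and is stochastically dominated by an exponential variable of mean $1/|U|$. Since $|M|/|U|=O_L(\eps)$, Bernstein's inequality gives
\[
\frac{|U|S}K=1+O(\zeta),\qquad \frac{|U|N_M}K=|M|+O_L\Big(\frac{\zeta\Delta^{2L}}n\Big),\qquad \frac{|U|N_I}K=|I_L|+O_L(\zeta\Delta^L),
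\]
and likewise for $N_J$. So $(|U|/K)^2\Psi=n|M|-|I_L||J_L|+O_L(\zeta\Delta^{2L})$. By \eqref{eq:signal} its sign is $y_iy_j$ if $c$ is small enough.\qed

\subsection{An entropy inequality for adaptive explorations}

Consider a product space with at most $N$ coordinates, where $N$ is large, and a finite set of \emph{probes}. A probe $u$ has a rate $r_u\in(0,1]$ and reads coordinates in rounds. It has read the set $S_t(u)$ after round $t$, where $\emptyset=S_0(u)\subseteq S_1(u)\subseteq\dots\subseteq S_\ell(u)$ and $S_t(u)$ is determined by the values read in the earlier rounds.

\begin{lemma}\label{lem:entropy}
Let $\rho$ be a product probability measure, and let $\nu$ be a probability measure with $d\nu/d\rho\le e^{h}$, where $h\ge1$. Let $\eps_1,\dots,\eps_\ell\ge1/N$. Suppose that with $\nu$-probability at least $1-N^{-10}$,
\begin{equation}\label{eq:load}
\sum_ur_u\ind\{x\in S_t(u)\}\le\eps_t\qquad\text{for all coordinates $x$ and all $t$.}
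\end{equation}
Select each probe $u$ independently with probability $r_u$. Let $Y$ consist of the selected probes and everything they read. Then the laws of $Y$ under $\nu$ and $\rho$ satisfy
\[
\KL(\nu_Y\|\rho_Y)\le h\sum_{t=1}^\ell\Lambda^{\ell-t+1}\eps_t,
\]
where $\Lambda$ is an absolute constant times $\log^2N$.
\end{lemma}

\begin{proof}
Give each probe an independent arrival time, uniform on $[0,1/r_u]$. Let $U_s$ be the set that has arrived by time $s$, so that $U_1$ has the law of the selected set. Let $\Phi_t(s)$ be the divergence between $\nu$ and $\rho$ of what $U_s$ reads in $t$ rounds, averaged over $U_s$. We show by induction on $t$ that
\[
\Phi_t(s)\le g_t\,s\,h\quad\text{for all }s\ge1,\qquad\text{where }g_0=0,\quad g_t=\Lambda(g_{t-1}+\eps_t).
\]
The case $t=\ell$, $s=1$ is the lemma. Put $s_*=1/\eps_t\le N$. Since $\Phi_t\le h$, we may assume that $s<s_*$.

Read all coordinates of $Z\sim\nu$ one at a time, as follows. The probes of $U_{s_*}$, in order of arrival, perform their first $t-1$ rounds, skipping coordinates already read. Then the remaining coordinates are read. Within a round, and in this final stage, a fixed order is used. Let $x_k$ be the $k$th coordinate read. Let $d_k\ge0$ be the divergence of its conditional law under $\nu$, given the earlier reads, from its law under $\rho$. By the chain rule, $\E\sum_kd_k\le h$, and the reads of probes that arrive by time $a\le s_*$ contribute $\Phi_{t-1}(a)$ to this sum.

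Call a read \emph{marked} if $x_k\in S_t(u)$ for some $u\in U_s$. All reads of $U_s$ are marked, and once they are done the other marked coordinates are known. For fixed arrival times, define $\tilde\nu$ by drawing marked reads from $\rho$ and unmarked reads from the conditional laws of $\nu$ (from $\rho$ where these are undefined). What $U_s$ reads in $t$ rounds has the same law under $\tilde\nu$ as under $\rho$. Data processing and the chain rule give
\begin{equation}\label{eq:marked}
\Phi_t(s)\le\E\,\KL(\nu\|\tilde\nu)=\E\sum_kd_k\ind\{k\text{ is marked}\}.
\end{equation}

Consider the reads of a probe that arrives at time $a\in(s,s_*]$. Condition on $Z$, on this probe, on $a$, and on the \emph{unordered} set of earlier probes. This determines its coordinates $x_k$ and their values $d_k$, because a conditional law does not depend on the order of the earlier reads. Let $J=\lceil11\log_2N\rceil$. Call such a read \emph{regular} if $Z$ satisfies \eqref{eq:load} and at most $J$ earlier probes $u$ have $x_k\in S_t(u)$. Each of those has $r_u\le\eps_t\le1/a$, so its arrival time is conditionally uniform on $[0,a]$. A regular read is therefore marked with conditional probability at most $Js/a$. The same holds for the final stage with $a=s_*$.

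Given $Z$ satisfying \eqref{eq:load}, the number of $u\in U_{s_*}$ with $x\in S_t(u)$ is a Bernoulli sum of mean at most $1$. So irregular reads occur with probability at most $2N^{-10}$. If $f_k$ is the likelihood ratio of the first $k$ reads, then $d_k\le h+\log(1/f_{k-1})$ and $\nu(f_{k-1}<e^{-z})\le e^{-z}$. Hence $\E d_k^2\le(h+2)^2$. By Cauchy--Schwarz, irregular reads contribute at most $h/N$ to \eqref{eq:marked}.

Splitting $(s,s_*]$ into dyadic intervals, we obtain
\[
\Phi_t(s)\le\Phi_{t-1}(s)+J\sum_{0\le j\le\log_2N}2^{-j}\,\Phi_{t-1}(2^{j+1}s)+Js\eps_th+\frac hN .
\]
By the induction hypothesis this is at most $\Lambda(g_{t-1}+\eps_t)sh$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

Fix the randomness of the environment. Let $\Lambda$ be as in Lemma~\ref{lem:entropy} with $N=n^2$. By Assumption~\ref{ass} there is an integer $D=O(\Delta)$ with $D\ge\max\{100\Delta,2\Lambda\}$. Put $m_t=mD^t$. We may assume that $m_\ell\le n/100$, since otherwise the bound is trivial. Then $\ell=o(\log n)$. Unless stated otherwise, both sets of roots are attached to the same copy.

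\paragraph{Step 1: explorations of fixed size.}
Let $A_0=R_A$, and draw independent uniform priorities $\xi_{t,v}\in[0,1]$. At step $t=1,\dots,\ell$, the \emph{children} are the nodes of $V$ that have not been chosen and have a neighbor in $A_{t-1}$. Form $A_t$ from the children by adding unchosen nodes of lowest priority $\xi_{t,v}$ in each class, until $A_t$ has exactly $m_t$ nodes of each class.

The number $k_{t,s}$ of children in class $s$ is $\Bin(n_{t,s},a_{t,s})$ given the past. Here $n_{t,s}$ is the number of unchosen nodes of that class, and $a_{t,s}\le4\Delta m_{t-1}/n$. Both parameters are deterministic. The mean $\bar k_{t,s}$ lies between $\Omega(\log^2n)$ and $m_t/25$. We say that the exploration \emph{fails} if for some $t,s$
\begin{itemize}
\item $|k_{t,s}-\bar k_{t,s}|>6(\bar k_{t,s}\log n)^{1/2}$, or
\item fewer than $2m_t$ nodes of class $s$ have $\xi_{t,v}\le10m_t/n$.
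\end{itemize}
Failure has probability at most $n^{-10}$. The second condition is independent of the graph and of the order of the priorities within each class. On success, every node added at step $t$ has $\xi_{t,v}\le10m_t/n$.

On success let $\cA=(A_1,\dots,A_\ell)$ and $A=A_1\cup\dots\cup A_\ell$. Let $G_A$ be the graph induced on $R_A\cup A$, with its features, up to isomorphisms that fix every root. All possible values $\ba$ of $\cA$ are related by label-preserving permutations of $V$. So the law $\lambda_A$ of $G_A$ given $\cA=\ba$ does not depend on $\ba$. Define $\cB,B,G_B,\lambda_B$ from $R_B$ in the same way, with independent priorities.

Call a pair \emph{forbidden} for $\ba$ if for some $t\le\ell$ it joins $A_{t-1}$ to $V\setminus(A_1\cup\dots\cup A_t)$. Given the graph, the probability that $\cA=\ba$ is a constant times
\begin{equation}\label{eq:weight}
\ind\{\text{no forbidden pair is an edge}\}\prod_{t,s}\ind\{k_{t,s}\text{ is in its window}\}\binom{n_{t,s}-k_{t,s}}{m_t-k_{t,s}}^{-1}.
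\end{equation}
The first factor constrains single pairs, and the product depends only on edges inside $R_A\cup A$. Let $W$ consist of $\cA$, $\cB$, and the edges and features inside $A\cap B$. Put $W=\bot$ if either exploration fails. Multiplying \eqref{eq:weight} by its analogue for $\cB$ shows two things:
\begin{itemize}
\item[(a)] Given any value $W\ne\bot$, the graphs $G_A$ and $G_B$ are independent.
\item[(b)] If moreover $A\cap B=\emptyset$, their conditional laws are $\lambda_A$ and $\lambda_B$.
\end{itemize}

\paragraph{Step 2: rectangles.}
Let $\Pi(G_A,G_B)$ be the outcome when the network and the environment run on the disjoint union of $G_A$ and $G_B$. For two independent copies this is the true outcome on success. For a single copy it is the true outcome on success unless $R_B$ has a neighbor in $A_1\cup\dots\cup A_{\ell-1}$, or $R_A$ has one in $B_1\cup\dots\cup B_{\ell-1}$. Indeed, by induction on time, nodes of $A_t$ and $B_t$ have their true histories up to time $\ell-t$. The exception has probability $O(m^2D^\ell/n)$. So it suffices to compare the law of $\Pi(G_A,G_B)$ with its law $\mathbb Q$ under $\lambda_A\otimes\lambda_B$.

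Suppose that $b<\infty$. Then $\Pi$ takes at most $2^{2m\ell b}$ values $\pi$. To check that $\Pi=\pi$, clamp all roots to the histories $\pi$, and verify on each side separately that every root's update agrees with $\pi$. Hence $\{\Pi=\pi\}$ is a rectangle $F_\pi\times F'_\pi$, and $\mathbb Q(\pi)=\lambda_A(F_\pi)\lambda_B(F'_\pi)$. For $\mathbb Q(\pi)>0$ put
\[
f_\pi=\frac{\Pr[G_A\in F_\pi\mid W]}{\lambda_A(F_\pi)},\qquad f'_\pi=\frac{\Pr[G_B\in F'_\pi\mid W]}{\lambda_B(F'_\pi)},
\]
with value $0$ at $W=\bot$. Both have mean at most $1$. Let $u_\pi=1-\E\sqrt{f_\pi}$ and $u'_\pi=1-\E\sqrt{f'_\pi}$. Since $\E(1-\sqrt{f_\pi})^2\le2u_\pi$, and likewise for $f'_\pi$,
\[
\E\sqrt{f_\pi f'_\pi}=1-u_\pi-u'_\pi+\E\big(1-\sqrt{f_\pi}\big)\big(1-\sqrt{f'_\pi}\big)\ge1-2u_\pi-2u'_\pi .
\]
By (a) and $x^2\ge2x-1$, we get $\Pr[\Pi=\pi,\,W\ne\bot]=\mathbb Q(\pi)\E f_\pi f'_\pi\ge\mathbb Q(\pi)(1-4u_\pi-4u'_\pi)$. The total variation distance that we need is thus at most
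\begin{equation}\label{eq:tv}
4\sum_\pi\mathbb Q(\pi)(u_\pi+u'_\pi).
\end{equation}
By symmetry it is enough to bound the terms with $u_\pi$.

\paragraph{Step 3: a product space.}
Condition on $\cA=\ba$. By \eqref{eq:weight}, the graph on $R_A\cup V$ has the following law. Independently for each $t,s$, the count $k_{t,s}$ is binomial conditioned on its window. A uniform set of $k_{t,s}$ nodes of class $s$ in $A_t$ receive independent sets of \emph{parents} in $A_{t-1}$, each drawn with the original edge probabilities conditioned to be nonempty. The other nodes of $A_t$ have no parents. Forbidden pairs are absent. All remaining pairs and all features have their original independent laws.

We represent this on a product space with measure $\rho$. Put $a'_{t,s}=\bar k_{t,s}/m_t\le1/25$ and $T_t=\lceil2n/m_t\rceil$. The coordinates are as follows.
\begin{itemize}
\item A pair $(u,v)\in A_{t-1}\times A_t$ holds $T_t$ independent trials with success probability $p_{uv}$.
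\item Every other pair in $V$ that is not forbidden holds its edge indicator.
\item A node $v\in V$ holds its feature. If $v\in A_t$ has class $s$, it also holds a coin with success probability $a'_{t,s}/(1-(1-a_{t,s})^{T_t})$. This is at most $1$, because $T_ta_{t,s}\ge2a'_{t,s}$.
\end{itemize}
If the coin of $v\in A_t$ succeeds, look for the first trial in which some pair $(u,v)$ with $u\in A_{t-1}$ succeeds. The parents of $v$ are all $u$ that succeed in that trial. If the coin fails or there is no such trial, $v$ has no parents.

Under $\rho$ the graph has the required law, except that $k_{t,s}\sim\Bin(m_t,a'_{t,s})$. Let $\nu$ be $\rho$ reweighted by a function of the counts so that they have the required law. The standard lower bound on binomial probabilities gives, with indices dropped,
\[
\Pr[\Bin(m_t,a')=k]\ge\frac1{m_t+1}\exp\Big(-\frac{(k-\bar k)^2}{\bar k(1-a')}\Big)=n^{-O(1)}
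\]
for $k$ in the window. Hence $d\nu/d\rho\le n^{O(\ell)}$.

Let $\tilde G$ be the graph on $V$ formed by the pairs whose coordinate contains a success. It contains every true edge in $V$. Under $\rho$ its edges are independent and its expected degrees are at most $12\Delta$: at most $9\Delta$ to the next level, $1$ to the previous level, and $2\Delta$ elsewhere. Let $\mathcal D$ be the event that some degree of $\tilde G$ is at least $D$. Since $\ell\log n=o(D)$ and $D=\Omega(\log^2n)$,
\begin{equation}\label{eq:degree}
\nu(\mathcal D)\le n^{O(\ell)}\,2^{-D}\le n^{-30}.
\end{equation}

\paragraph{Step 4: the second exploration as a set of probes.}
To \emph{read a node} is to read its own coordinate and those of all pairs that contain it. Whether $uv$ is an edge is known once both $u$ and $v$ have been read. A probe of level $j$ at $v$ does nothing before round $j$. In round $t\ge j$ it reads all nodes within distance $t-j$ of $v$ in $\tilde G$. We use two kinds of probes.
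\begin{itemize}
\item For each $j\le\ell$ and $v\in V$ there is a probe of level $j$ at $v$. It is selected if the priority of $v$ at step $j$ of the second exploration is at most $10m_j/n$.
\item For each $r\in R_B$ and $v\in V$ there is a probe of level $1$ at $v$. It is selected if $rv$ is an edge.
\end{itemize}
The selections are independent of each other and of the coordinates. By induction, until the second exploration fails, the selected probes have read all nodes of $B_t$ and all possible children of $B_{t-1}$ by round $t$. So $W$ is a function of the variable $Y$ of Lemma~\ref{lem:entropy} and of the priorities. Given the selected set, the priorities are independent of the coordinates.

The probes of level $j$ at one node have total rate at most $11m_j/n$. Outside $\mathcal D$, a coordinate is read by round $t$ by probes of level $j$ from at most $2D^{t-j}$ nodes. Thus \eqref{eq:load} holds outside $\mathcal D$ with
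\[
\eps_t=22\,t\,m_t/n .
\]
In particular $\Pr[W\ne\bot,\,A\cap B\ne\emptyset]\le|A|\eps_\ell+n^{-30}=O(\ell m^2D^{2\ell}/n)$. With (b), this proves the lemma with $\Delta^\ell$ in place of $\bar b_\ell$, also when $b=\infty$.

\paragraph{Step 5: the bound in terms of the width.}
Let $\nu_\pi$ be $\nu$ conditioned on $G_A\in F_\pi$. The rectangles form a partition, so $\sum_\pi\mathbb Q(\pi)\nu_\pi=\nu$. Discard the $\pi$ with $\nu_\pi(\mathcal D)>N^{-10}$ or $\mathbb Q(\pi)<2^{-2m\ell b}/n$. By \eqref{eq:degree} and Markov's inequality, their total $\mathbb Q$-mass is at most $2/n$. For the others, $\lambda_A(F_\pi)\ge2^{-2m\ell b}/n$. Lemma~\ref{lem:entropy} then applies to both $\nu_\pi$ and $\nu$ with $h=O(m\ell b+\ell\log n)$. As $D\ge2\Lambda$, it bounds both divergences by
\[
\chi=2h\Lambda\eps_\ell=O\big(m^2\ell^2(b+\log n)\log^2n\cdot D^\ell/n\big).
\]
The squared Hellinger distance, taken as one minus the affinity, is at most half the divergence. By the triangle inequality and data processing, the laws of $W$ under $\nu_\pi$ and $\nu$ have affinity at least $1-2\chi$. Away from $\bot$, their density ratio is $f_\pi$, because $\nu(G_A\in F_\pi)=\lambda_A(F_\pi)$. Hence
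\[
\E\big[\sqrt{f_\pi}\,\big|\,\cA=\ba\big]\ge1-2\chi-\Pr[W=\bot\mid\cA=\ba]^{1/2}.
\]
Averaging over $\pi\sim\mathbb Q$ and then over $\ba$ gives $\sum_\pi\mathbb Q(\pi)u_\pi\le2\chi+O(1/n)$. Substituting in \eqref{eq:tv} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix distinct nodes $i,j,i',j'$, and let $V$ be the other nodes. Condition on all labels, assumed balanced, and on $ij$ and $i'j'$ being edges. We claim that flipping $y_i$ changes the joint law of the four histories by $o(1)$ in total variation.

With probability $1-O(\Delta/n)$ there are no other edges among the four nodes, and their histories depend on $O((3\Delta)^L)$ features. By Pinsker's inequality, setting $\bmu=0$ costs $O(\kappa(3\Delta)^{L/2})=o(1)$. We may then fix the four features, which no longer depend on the labels. Apply Lemma~\ref{lem:split} with $R_A=\{i\}$, $R_B=\{j,i',j'\}$ and an environment that simulates the two edges. At a cost $\delta(3,L)=o(1)$, the label $y_i$ now affects only the law $\lambda_A$.

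Let $n_+,n_-$ be the class sizes in $V$. As $\bmu=0$, flipping $y_i$ has the same effect on $\lambda_A$ as exchanging $n_+$ and $n_-$. These sizes enter $\lambda_A$ only through the numbers of trials of the counts $k_{t,s}$, and we may ignore the windows at a cost $O(n^{-10})$. By unimodality, the distance between $\Bin(r,a)$ and $\Bin(r+1,a)$ is $a$ times the largest atom of $\Bin(r,a)$, which is $O(\sqrt{a/r})$ for $a\le\frac12$. Since $|n_+-n_-|=O(\sqrt{n\log n})$, the exchange costs
\[
\sum_{t,s}O\big(\sqrt{a_{t,s}\log n}\big)=O\big(\sqrt{D^L\log n/n}\big)=o(1).
\]
This proves the claim.

Now let
\[
T=\frac2{n^2}\sum_{i\ne j}\frac{\bA_{ij}}{p_{ij}}\,y_iy_j\,\ind\{\Psi(H_i^L,H_j^L)>0\}.
\]
With probability $1-o(1)$, the numbers of ordered intra-class and inter-class edges are $(1+o(1))n^2p/2$ and $(1+o(1))n^2q/2$. Then $\adv(\Psi)=T+o(1)$. Expand the square of the sum. A product of two terms on four distinct nodes has expectation $o(1)$ by the claim. There are $O(n^3)$ products on three nodes, each with expectation at most $1$ in absolute value. There are $O(n^2)$ products on two nodes, each with expectation at most $1/\min(p,q)\le n$. So $\E T^2=o(1)$.\qed

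\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sparse}}

We need a routine estimate for convolutions; compare~\cite{WBF}.

\begin{lemma}\label{lem:conv}
Fix $L$, and let $\Delta=n^{\alpha+o(1)}$ with $0<L\alpha<1$. With probability $1-o(1)$, for all $i$ and all $t\le L$,
\[
(\bP^ty)_i=\theta^ty_i+O\big(\sqrt{\log n/\Delta}\big),\qquad\|(\bA+\bI)^te_i\|=O(\Delta^{t/2}).
\]
Every row of $\bP^t$ then has Euclidean norm $\Theta(\Delta^{-t/2})$.
\end{lemma}

\begin{proof}
For $t=1$ the first estimate is Bernstein's inequality. It extends to all $t$ because $\bP$ is stochastic. By~\cite[Theorem~5.2]{LR}, a graph with independent edges of probability at most $2\Delta/n$, where $\Delta\ge\log n$, satisfies $\|\bA-\E\bA\|=O(\sqrt\Delta)$ with probability $1-o(1)$. We apply this given the labels. For $z_t=(\bA+\bI)^te_i$ it yields
\[
\|z_{t+1}\|\le O(\sqrt\Delta)\|z_t\|+(2\Delta/\sqrt n)\|z_t\|_1 .
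\]
As $\|z_t\|_1\le(2\Delta)^t$ and $\Delta^L\le n$, the second estimate follows. Finally, $\bP\le(2/\Delta)(\bA+\bI)$ entrywise, and a row of $\bP^t$ is a probability vector on at most $(2\Delta)^t$ nodes.
\end{proof}

In the negative statements $\Delta^L\le n$, so $C^L=n^{o(1)}$. They follow from Theorem~\ref{thm:lower}, since $\Delta^L\bar b_L\le n^{1-\Omega(1)}$ whenever $\Delta^L\le n^{\lambda(\omega)-\Omega(1)}$. For the positive statements there are three cases.

\emph{Case 1: $\Delta^L=n^{\lambda(\omega)+\gamma+o(1)}$ with $0<\gamma<1-\lambda(\omega)$.} Take $K=\lceil n^{1-\lambda(\omega)-\gamma/2}\rceil$. Then $K\log n=o(b)$ and $\zeta=n^{-\Omega(1)}$, while $(c\theta^2)^L=n^{-o(1)}$. So Theorem~\ref{thm:upper} applies. When $\Delta=n^{o(1)}$ such an $L$ exists for every small $\gamma$, which proves Corollary~\ref{cor:sparse}.

\emph{Case 2: $L\alpha\ge1$.} Here $L\ge2$, and we thin the graph. Fix $0<\gamma<\min\{\omega,1-\alpha\}/3$, and define $r\le1$ by $r^{L-1}\Delta^L=n^{1-\gamma}$. Using one more noise coordinate, each node becomes \emph{active} with probability $r$. Each node takes maxima over itself and its active neighbors only. For a pair $i,j$, the proof of Theorem~\ref{thm:upper} applies to the graph on $i$, $j$ and the active nodes, since a shortest path from $\{i,j\}$ never passes through $i$ or $j$. In that proof and in \eqref{eq:score}, the parameters $n,\Delta$ become $n'=rn$ and $\Delta'=r\Delta$, while the logarithms and failure probabilities still refer to $n$. We have $\Delta'^L/n'=n^{-\gamma}$ and $\Delta'^{L-1}=n^{1-\gamma}/\Delta\ge n^{2\gamma}$. With $K=\lceil n^{2\gamma}\rceil$ this gives $\zeta=n^{-\Omega(1)}$, as required.

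\emph{Case 3: $\beta<L\alpha\le\lambda(\omega)$.} The projections of the $\bX_v/\sigma$ on the direction of $\bmu$ form a vector $\kappa y+g$ with $g$ standard Gaussian. By Lemma~\ref{lem:conv}, with probability $1-o(1)$,
\begin{equation}\label{eq:conv}
\big(\bP^L(\kappa y+g)\big)_i=\kappa\theta^Ly_i(1+o(1))+O\big(\Delta^{-L/2}\sqrt{\log n}\big)\qquad\text{for all }i.
\end{equation}
The first term dominates, also after every layer is rounded to $O(\log n)$ bits. The product of the outputs at $i$ and $j$ separates the edges.\qed

\subsection{Proof of Theorem~\ref{thm:nodelower}}

Put $\eta=(C\Delta)^{L+1}\bar b_{L-1}/n$, which we may assume to be less than $1$. Fix $i\ne j$. Let $V$ be the other nodes, and condition on their labels, assumed balanced with class sizes $n_\pm$. The pair $ij$ is an edge with probability $O(\Delta/n)$. By Lemma~\ref{lem:split} and $\bar b_L\le\Delta\bar b_{L-1}$, we may attach $i$ and $j$ to independent copies of $V$ at a cost $O(\eta)$. Then $\E[y_i\hat y_iy_j\hat y_j]$ factorizes. It remains to bound $(\E\,y_i\hat y_i)^2$ for a single root with a uniform label.

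\paragraph{Reduction to a tree.}
Let $\mathcal T$ be the random tree in which a node $u$ has independent $\Bin(n_s,p_{us})$ numbers of children of the classes $s=\pm1$, where $p_{us}=(\Delta/n)(1+\theta y_us)$. Features are drawn as in the CSBM. Let $e_\ell$ be the supremum of the total variation distance between the outcomes at time $\ell$ of a root attached to $V$ and of the root of $\mathcal T$. The supremum is over the label and feature of the root and over all environments. Clearly $e_1=0$.

For $\ell\ge2$, expose the set $R$ of neighbors of the root and their features. Their labels and features have the same law in both models. Except with probability $O(\Delta^3/n)$, we have $|R|\le2\Delta$ and $R$ spans no edge. Regard $R$ as a set of roots attached to $V\setminus R$, and make the old root part of the environment. The new outcome at time $\ell-1$ determines the old one at time $\ell$. We make three changes. Each time we alter one copy, all other copies and their roots are part of the environment.
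\begin{enumerate}
\item Bisect $R$ repeatedly with Lemma~\ref{lem:split}, until each root has its own copy of $V\setminus R$. This costs $\sum_{k\ge0}2^k\delta(2^{1-k}\Delta,\ell-1)=O(\delta(\Delta,\ell-1))$.
\item Enlarge each copy of $V\setminus R$ to a copy of $V$. Some new node comes within distance $\ell-1$ of its root with probability at most $(C\Delta)^{\ell+1}/n$.
\item Replace the copies by trees one at a time. This costs at most $2\Delta e_{\ell-1}$.
\end{enumerate}
The result is $\mathcal T$. Hence $e_\ell\le2\Delta e_{\ell-1}+(C\Delta)^{\ell+1}\bar b_{\ell-1}/n$, and so $e_L\le\eta$.

Next replace $\Bin(n_s,p_{us})$ by $\Poi(np_{us}/2)$. For $a=p_{us}$,
\[
\KL\big(\Bin(n_s,a)\,\|\,\Poi(na/2)\big)=\KL\big(\Bin(n_s,a)\,\|\,\Poi(n_sa)\big)+\KL\big(\Poi(n_sa)\,\|\,\Poi(na/2)\big).
\]
This is at most $n_sa^2+2a(n_s-n/2)^2/n=O(\Delta^2/n)$. The expected number of nodes at depth less than $L$ is $O((2\Delta)^{L-1})$. By the chain rule the two trees, cut at depth $L$, have divergence $O(\eta)$.

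\paragraph{The tree.}
In the Poisson tree the shape is independent of the labels, and each label is passed to each child through a binary symmetric channel with correlation $\theta$. Such a channel contracts mutual information by the factor $\theta^2$~\cite{ES}. Given the shape, let $I_v$ be the mutual information between $y_v$ and the features in the subtree of $v$. As in~\cite{EKPS}, conditional independence given $y_v$ yields
\[
I_v\le\frac{\kappa^2}2+\theta^2\sum_{u\text{ child of }v}I_u .
\]
So the root has $\E I_i\le\frac12\kappa^2\sum_{t\le L}(\theta^2\Delta)^t$. Pinsker's inequality now gives, in the original model,
\[
(\E\,y_i\hat y_i)^2=O\Big(\kappa^2\sum_{t\le L}(\theta^2\Delta)^t+\eta\Big).
\]
Averaging over $i,j$ proves the theorem, since the diagonal terms contribute $1/n$.\qed

\subsection{Proof of Theorem~\ref{thm:nodes}}

Take $\tau<\alpha/(2L)$, so that $|\theta|^L\gg\sqrt{\log n/\Delta}$ and $\theta^2\Delta\to\infty$.

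For part 1, equation \eqref{eq:conv} holds again, and its first term dominates if $\beta<\beta_0$. Let $\beta>\beta_0$. Given the graph and the labels, $(\bP^L\bX)_i$ is a spherical Gaussian vector. By Lemma~\ref{lem:conv}, with probability $1-o(1)$ the norm of its mean is $O(\kappa|\theta|^L\Delta^{L/2})=o(1)$ times its standard deviation. We may therefore set $\bmu=0$ at a cost $o(1)$. Then the vector is independent of $y_i$, because flipping all labels preserves the law of the graph.

Part 2 follows from Theorem~\ref{thm:nodelower}, where both terms tend to $0$.

For part 3, choose $K$ for depth $\ell$ as in Case 1 above. Then $\zeta=n^{-\Omega(1)}$ with an exponent that does not depend on $\tau$. For small $\tau$, Theorem~\ref{thm:upper} therefore applies at depth $\ell$. In the first $\ell$ layers, one further head with constant scores computes $\bP^\ell(\kappa y+g)$. In each later layer this head uses the score $10\log n$ where \eqref{eq:score} is nonnegative and $-10\log n$ elsewhere. Note that \eqref{eq:score} vanishes on self-loops.

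Let $\Gamma$ be the resulting stochastic matrix of attention coefficients. It depends only on the graph and on coordinates orthogonal to $\bmu$, so it is independent of $g$. With probability $1-o(1)$ the edges are separated and every node has at least $\Delta/4$ neighbors in its own class. Then, entrywise, $\Gamma y=y+O(n^{-10})$ and $\Gamma\le(4/\Delta)(\bA+\bI)$. By Lemma~\ref{lem:conv}, the rows of $\Gamma^{L-\ell}\bP^\ell$ have norm $O(\Delta^{-L/2})$. So with probability $1-o(1)$,
\[
\big(\Gamma^{L-\ell}\bP^\ell(\kappa y+g)\big)_i=\kappa\theta^\ell y_i(1+o(1))+O\big(\Delta^{-L/2}\sqrt{\log n}\big)\qquad\text{for all }i,
\]
and rounding to $O(\log n)$ bits does not affect this estimate. The first term dominates when $\beta<L\alpha-2\ell\tau=\beta_0+2\tau(L-\ell)$. The sign of the output, multiplied by $\sign(\theta)^\ell$, separates the nodes.\qed

\begin{thebibliography}{99}
\bibitem{AS} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.
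\bibitem{Bar} A.~Baranwal. The value of depth in message passing on sparse graphs: a Kesten--Stigum dichotomy. arXiv:2607.16676, 2026.
\bibitem{BFJ} A.~Baranwal, K.~Fountoulakis, and A.~Jagannath. Optimality of message-passing architectures for sparse graphs. In \emph{NeurIPS}, 2023.
\bibitem{Bro} A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{ELPH} B.~P. Chamberlain, S.~Shirobokov, E.~Rossi, F.~Frasca, T.~Markovich, N.~Hammerla, M.~M. Bronstein, and M.~Hansmire. Graph neural networks for link prediction with subgraph sketching. In \emph{ICLR}, 2023.
\bibitem{CGFS} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 43, 1986.
\bibitem{Coh} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. System Sci.}, 55, 1997.
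\bibitem{DSMM} Y.~Deshpande, S.~Sen, A.~Montanari, and E.~Mossel. Contextual stochastic block models. In \emph{NeurIPS}, 2018.
\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 10, 2000.
\bibitem{ES} W.~Evans and L.~J. Schulman. Signal propagation and noisy circuits. \emph{IEEE Trans. Inform. Theory}, 45, 1999.
\bibitem{FLYBJ} K.~Fountoulakis, A.~Levi, S.~Yang, A.~Baranwal, and A.~Jagannath. Graph attention retrospective. \emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2202.13060.
\bibitem{CAT} A.~Javaloy, P.~S\'anchez-Mart\'in, A.~Levi, and I.~Valera. Learnable graph convolutional attention networks. In \emph{ICLR}, 2023.
\bibitem{KMS} V.~Kanade, E.~Mossel, and T.~Schramm. Global and local information in clustering labeled block models. arXiv:1404.6325, 2014.
\bibitem{LLA} S.~Laha, S.~Liu, and M.~Austern. Graph attention network for node regression on random geometric graphs with Erd\H{o}s--R\'enyi contamination. arXiv:2601.23239, 2026.
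\bibitem{LR} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.}, 43, 2015.
\bibitem{L1} A.~Loukas. What graph neural networks cannot learn: depth vs width. In \emph{ICLR}, 2020.
\bibitem{L2} A.~Loukas. How hard is to distinguish graphs with graph neural networks? In \emph{NeurIPS}, 2020.
\bibitem{Ma} Z.~Ma, Q.~Zhang, B.~Zhou, Y.~Zhang, S.~Hu, and Z.~Wang. Graph attention is not always beneficial: a theoretical analysis of graph attention mechanisms via contextual stochastic block models. In \emph{ICML}, 2025.
\bibitem{Raz} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.}, 106, 1992.
\bibitem{Roh} D.~Rohatgi et al. Towards characterizing the value of edge embeddings in graph neural networks. arXiv:2410.09867, 2024.
\bibitem{SYK} R.~Sato, M.~Yamada, and H.~Kashima. Random features strengthen graph neural networks. In \emph{SDM}, 2021.
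\bibitem{GAT} P.~Veli\v{c}kovi\'c, G.~Cucurull, A.~Casanova, A.~Romero, P.~Li\`o, and Y.~Bengio. Graph attention networks. In \emph{ICLR}, 2018.
\bibitem{WBF} R.~Wang, A.~Baranwal, and K.~Fountoulakis. Analysis of corrected graph convolutions. arXiv:2405.13987, 2024.
\end{thebibliography}

\end{document}
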